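# A Short Proof of the Error Probability Theorem for Intelligent Reflecting Surface Assisted Beam-Index Modulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beam-index modulation can be implemented at millimeter wave frequencies with a pair of intelligent reflecting surfaces (IRSs). The bit error rate (BER) bound of Gopi, Kalyani and Hanzo for this architecture rests on a three-part theorem giving the probability that one maximum likelihood (ML) metric exceeds another. We derive all three parts at once, under the same hypotheses and channel approximations, from one orthogonal projection and one Gaussian moment integral. No special functions, transforms or eigenvalues are needed. The first and third parts are recovered as printed. The second part is false as printed: we give a counterexample and prove its corrected form.

## I. Introduction

Index modulation conveys part of a message through the choice of a transmission resource, such as an antenna [1] or a beam [2]. In [3], Gopi, Kalyani and Hanzo proposed a millimeter wave scheme in which one IRS steers the signal onto data-dependent elements of a second IRS. Their BER bound requires the probability $\Pr\{r_j>r_k\}$ that the ML metric of pattern $j$ exceeds that of pattern $k$ when pattern $i$ is sent. This probability is the subject of their main result, [3, Theorem 1].

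For $k=i$ it is a classical pairwise error probability, and [3] takes the required integral from [4]. The difficulty lies in the case $k\ne i$. There, [3] first averages over the noise, obtaining a $Q$-function with a random argument. The density of this argument is expressed by a parabolic cylinder function. The remaining average is evaluated using confluent and Gauss hypergeometric functions, tabulated integrals and the incomplete Beta function.

General results on Gaussian quadratic forms offer other routes. The characteristic function method of Turin [5] and Proakis [6], revisited in [7], yields in the zero-mean case a binomial sum in the ratio of two eigenvalues. For sums of products of real Gaussian pairs, Gaunt uses a normal–gamma representation in [8] and a difference of independent chi-square variables in [9]. For zero means, the latter turns the sign probability into an incomplete Beta function. Both answers still have to be converted into the sum appearing in [3].

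This paper makes two contributions.

1. We give a short, self-contained proof covering all three cases. The noise is absorbed into one of two Gaussian vectors *before* any averaging. A single projection then turns the event $r_j>r_k$ into $X>tR$, where $X$ is Gaussian, $R^2$ is an independent sum of exponentials and $t$ is a constant. Each term in the tail probability of $R$ produces one term of the required sum.
2. We correct the second part of the theorem in three places and show that each correction is necessary.

The individual tools are classical. Splitting a Gaussian vector into a multiple of another and an independent remainder is standard for combining with noisy channel estimates [10], [11]. It also underlies [8], and [3] applies it to the noiseless vectors. Averaging an error probability against a distribution function instead of a density is also well known [12], [13, Ch. 3]. The simplification comes from applying these two devices directly to the noisy metric difference. Table I shows which steps disappear.

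**Table I.** Steps needed to reach the formula of Theorem 1.

| | This proof | [3] | Via [5]–[7] | Via a chi-square difference |
|---|:-:|:-:|:-:|:-:|
| Separate arguments for the three cases | | ✓ | | |
| Density or characteristic function of a decision statistic | | ✓ | ✓ | |
| Eigenvalues or diagonalization of a quadratic form | | | ✓ | ✓ |
| Parabolic cylinder and hypergeometric functions | | ✓ | | |
| Beta function or binomial identity to reach the stated sum | | ✓ | ✓ | ✓ |

Section II recalls the model, and Section III states the theorem. Section IV compares it with the printed version, and Section V concludes. The complete proof is in Appendix A.

**Notations:** Bold lower and upper case letters denote vectors and matrices. We write $(\cdot)^*$, $(\cdot)^H$, $\mathcal{R}e\{\cdot\}$ and $\|\cdot\|$ for the conjugate, conjugate transpose, real part and Euclidean norm, and $\iota=\sqrt{-1}$. The circularly symmetric complex Gaussian law is $\mathcal{CN}$. The covariance of a centred row vector $\mathbf h$ is $\mathbb E\{\mathbf h^H\mathbf h\}$. Statements and equation numbers of [3] refer to its arXiv version.

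## II. System Model and Detector

Let $\mathbf x_1,\dots,\mathbf x_\Omega\in\mathbb C^{N_2}$ be the possible signal patterns at the second IRS, denoted by $\Pi_{\mathbf p}^1,\dots,\Pi_{\mathbf p}^\Omega$ in [3]. When $\mathbf x_i$ is sent, the $N_R$ receiver antennas observe

$$
\mathbf y=\mathbf A\mathbf x_i+\mathbf w,\qquad \mathbf A=\mathbf H\Theta . \tag{1}
$$

The assumptions are those of [3, Theorem 1].

1. The diagonal phase shift matrix $\Theta$ is constant.
2. The channel $\mathbf H$ is Rician with mean $\bar{\mathbf H}$. The rows of $\mathbf H-\bar{\mathbf H}$ are independent $\mathcal{CN}(\mathbf 0,\tilde\Sigma_c)$ vectors.
3. Given $\mathbf H$, the noise is $\mathbf w\sim\mathcal{CN}(\mathbf 0,\Sigma)$, where $\Sigma=\sigma_2^2\mathbf H\mathbf H^H+\sigma_R^2\mathbf I$ and $\sigma_2^2\ll\sigma_R^2$.

The ML detector knows the channel and selects the index $k$ maximizing

$$
r_k=\mathcal{R}e\left\{\left(\mathbf y-\tfrac12\mathbf A\mathbf x_k\right)^H\Sigma^{-1}\mathbf A\mathbf x_k\right\}. \tag{2}
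$$

## III. Average Bit Error Rate Analysis

The theorem of [3] is stated as an approximation, which consists of two replacements made in [3, Appendix D].

- **(A1)** The noise covariance $\Sigma$ is replaced by $\sigma_R^2\mathbf I$. Thus $\mathbf w\sim\mathcal{CN}(\mathbf 0,\sigma_R^2\mathbf I)$ is independent of $\mathbf H$.
- **(A2)** The rows of $\mathbf H$ are replaced by independent $\mathcal{CN}(\mathbf 0,\Sigma_c)$ vectors, where $\Sigma_c=\tilde\Sigma_c+\frac1{N_R}\bar{\mathbf H}^H\bar{\mathbf H}$. This is the central Wishart approximation of $\mathbf H^H\mathbf H$ [14].

We make these two replacements and no others. They change nothing when $\sigma_2=0$ and $\bar{\mathbf H}=\mathbf 0$. As in [3], no bound on their error is claimed otherwise.

Fix $i$ and $j\neq k$, and put

$$
\mathbf a=\frac{\Theta(\mathbf x_j-\mathbf x_k)}{\sqrt2\,\sigma_R},\qquad
\mathbf b=\frac{\Theta(\mathbf x_j+\mathbf x_k-2\mathbf x_i)}{\sqrt2\,\sigma_R}, \tag{3}
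$$

$$
\sigma_{z_1}^2=\mathbf a^H\Sigma_c\mathbf a,\qquad
\sigma_{z_2}^2=\mathbf b^H\Sigma_c\mathbf b,\qquad
q=\mathbf b^H\Sigma_c\mathbf a,\qquad q_R=\mathcal{R}e\{q\}. \tag{4}
$$

These are the constants of [3, (46)–(48)]. We assume $\sigma_{z_1}>0$, as [3] does implicitly by dividing by it. Otherwise $r_j=r_k$ almost surely. Finally, let

$$
\sigma_\kappa^2=\sigma_{z_2}^2-\frac{|q|^2}{\sigma_{z_1}^2}, \tag{5}
$$

which is non-negative by the Cauchy–Schwarz inequality.

**Theorem 1.** Suppose that $\mathbf x_i$ is transmitted in the model of Section II. Under the approximations (A1) and (A2), the following hold.

1) For $k=i$,

$$
\Pr\{r_j>r_i\}=\frac12\left[1-\sqrt{\frac{\beta_1}{1+\beta_1}}\sum_{n=0}^{N_R-1}\binom{2n}{n}\left(\frac1{4(1+\beta_1)}\right)^n\right], \tag{6}
$$

where $\beta_1=\dfrac{(\mathbf x_i-\mathbf x_j)^H\Theta^H\Sigma_c\Theta(\mathbf x_i-\mathbf x_j)}{4\sigma_R^2}$.

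2) For $k\ne i$ and $q_R\ne0$,

$$
\Pr\{r_j>r_k\}=\frac12\left[1-\operatorname{sgn}(q_R)\sqrt{\frac{\beta_2}{1+\beta_2}}\sum_{n=0}^{N_R-1}\binom{2n}{n}\left(\frac1{4(1+\beta_2)}\right)^n\right], \tag{7}
$$

where $\beta_2=\dfrac{q_R^2}{(2+\sigma_\kappa^2)\,\sigma_{z_1}^2}$.

3) For $k\ne i$ and $q_R=0$, $\Pr\{r_j>r_k\}=\frac12$.

*Proof.* The proof is given in Appendix A. ∎

Suppose that $\sigma_{z_1}>0$ for every pair of distinct patterns, so that ties have probability zero. The detector then outputs $j$ only if $r_j>r_k$ for all $k\neq j$. For equiprobable patterns this gives the bound used in [3],

$$
\mathrm{BER}\le\sum_{i=1}^{\Omega}\sum_{j\ne i}\frac{\nu_{i,j}}{n_b\Omega}\,\min_{k\ne j}\Pr\{r_j>r_k\mid \mathbf x_i\text{ sent}\}, \tag{8}
$$

where each pattern carries $n_b$ bits and the labels of $\mathbf x_i$ and $\mathbf x_j$ differ in $\nu_{i,j}$ bits. Under (A1) and (A2), Theorem 1 evaluates every term. The patterns are arbitrary vectors, so both the single-symbol and the multi-symbol scheme of [3] are covered.

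## IV. Comparison with the Printed Formula

Parts 1 and 3 are identical to those of [3]. Part 2 differs from [3, (20)] in three ways.

1. The printed formula has an extra factor $\frac12$ before the square root. It comes from the expansion [3, (26)] of the parabolic cylinder function, where $z/\sqrt2$ should be $\sqrt2\,z$.
2. The printed formula lacks $\operatorname{sgn}(q_R)$, which is lost in [3, (57)].
3. The printed $\sigma_\kappa^2$ in [3, (54)] subtracts $|q|^2/(2\sigma_{z_1}^2)$ instead of $|q|^2/\sigma_{z_1}^2$.

These differences are not caused by the approximations. Take $\sigma_2=0$, $\bar{\mathbf H}=\mathbf 0$ and $\tilde\Sigma_c=\Theta=\mathbf I$, so that (A1) and (A2) are exact. For a unit vector $\mathbf u$, consider four QAM symbols on the same beam:

$$
\mathbf x_i=(-1-\iota)\mathbf u,\quad \mathbf x_m=(1-\iota)\mathbf u,\quad
\mathbf x_k=(-1+\iota)\mathbf u,\quad \mathbf x_j=(1+\iota)\mathbf u .
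$$

The symbols have equal modulus, so (2) gives

$$
r_j-r_k=r_m-r_i=\frac{2}{\sigma_R^2}\,\mathcal{R}e\{\mathbf y^H\mathbf A\mathbf u\}.
$$

Hence $r_j>r_k$ and $r_m>r_i$ are the same event. By part 1, its probability is (6) with $\beta_1=1/\sigma_R^2$, which tends to $0$ as $\sigma_R\to0$.

For the triple $(i,j,k)$ we have $\sigma_{z_1}^2=2/\sigma_R^2$, $\sigma_{z_2}^2=10/\sigma_R^2$ and $q=(2-4\iota)/\sigma_R^2$. Therefore $\sigma_\kappa^2=0$ and $\beta_2=1/\sigma_R^2$, so (7) agrees with part 1. Leaving out any one correction gives a wrong answer:

- With the extra factor $\frac12$, the value is always at least $\frac14$.
- Without the sign, $\Pr\{r_j>r_k\}$ and $\Pr\{r_k>r_j\}$ receive the same value below $\frac12$, although they sum to $1$.
- With the printed $\sigma_\kappa^2$, we get $\beta_2=2/(5+2\sigma_R^2)<\frac25$, so the value does not tend to $0$.

For instance, when $N_R=1$ and $\sigma_R^2=0.1$, the true probability is about $0.023$, whereas [3, (20)] gives about $0.368$.

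## V. Conclusions

The three cases of [3, Theorem 1], with the second corrected, are instances of one formula in a signed parameter $t$. Keeping the noise inside the metric difference reduces its proof to a projection and a Gaussian moment integral. The expression (7) should replace [3, (20)] when the BER bound is evaluated.

## Appendix A: Proof of Theorem 1

Put $\mathbf z=\mathbf H\mathbf a$ and $\mathbf v=\mathbf H\mathbf b-\sqrt2\,\mathbf w/\sigma_R$. By (1) and (3),

$$
\mathbf v+\mathbf z=\frac{\sqrt2}{\sigma_R}(\mathbf A\mathbf x_j-\mathbf y),\qquad
\mathbf v-\mathbf z=\frac{\sqrt2}{\sigma_R}(\mathbf A\mathbf x_k-\mathbf y).
$$

Under (A1), the metric (2) is $r_k=(\|\mathbf y\|^2-\|\mathbf A\mathbf x_k-\mathbf y\|^2)/(2\sigma_R^2)$. Hence

$$
r_k-r_j=\tfrac14\left(\|\mathbf v+\mathbf z\|^2-\|\mathbf v-\mathbf z\|^2\right)=\mathcal{R}e\{\mathbf z^H\mathbf v\}. \tag{9}
$$

**The projection.** Under (A1) and (A2), the coordinate pairs $(z_l,v_l)$, $1\le l\le N_R$, are independent, zero-mean, circularly symmetric Gaussian pairs with

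$$
\mathbb E|z_l|^2=\sigma_{z_1}^2,\qquad \mathbb E|v_l|^2=2+\sigma_{z_2}^2,\qquad \mathbb E\{z_lv_l^*\}=q .
$$

The remainder $\mathbf e=\mathbf v-(q^*/\sigma_{z_1}^2)\,\mathbf z$ is uncorrelated with $\mathbf z$, and therefore independent of it. By (5), its law is $\mathcal{CN}(\mathbf 0,(2+\sigma_\kappa^2)\mathbf I)$. Since $\mathbf z\ne\mathbf 0$ almost surely, we may define

$$
R=\frac{\|\mathbf z\|}{\sigma_{z_1}},\qquad
X=-\frac{\mathcal{R}e\{\mathbf z^H\mathbf e\}}{\|\mathbf z\|\sqrt{2+\sigma_\kappa^2}},\qquad
t=\frac{q_R}{\sigma_{z_1}\sqrt{2+\sigma_\kappa^2}} .
$$

Then (9) becomes

$$
r_k-r_j=\frac{q_R}{\sigma_{z_1}^2}\|\mathbf z\|^2+\mathcal{R}e\{\mathbf z^H\mathbf e\}
=\|\mathbf z\|\sqrt{2+\sigma_\kappa^2}\;(tR-X).
$$

Given $\mathbf z$, the variable $X$ is the real part of a $\mathcal{CN}(0,1)$ variable, so its density is $e^{-x^2}/\sqrt\pi$. Whatever the sign of $t$, it follows that

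$$
\Pr\{r_j>r_k\mid\mathbf z\}=\Pr\{X>tR\mid\mathbf z\}=\frac12-\frac t{\sqrt\pi}\int_0^Re^{-t^2x^2}\,dx. \tag{10}
$$

**The integral.** The variable $R^2$ is a sum of $N_R$ independent unit-mean exponentials. Thus $R>x$ means that a unit-rate Poisson process has fewer than $N_R$ arrivals by time $x^2$, and

$$
\Pr\{R>x\}=e^{-x^2}\sum_{n=0}^{N_R-1}\frac{x^{2n}}{n!},\qquad x\ge 0 .
$$

The integrand in (10) is non-negative, so the expectation of that integral is $\int_0^\infty e^{-t^2x^2}\Pr\{R>x\}\,dx$. Therefore

$$
\begin{aligned}
\Pr\{r_j>r_k\}
&=\frac12-\frac t{\sqrt\pi}\sum_{n=0}^{N_R-1}\int_0^\infty\frac{x^{2n}}{n!}\,e^{-(1+t^2)x^2}\,dx\\
&=\frac12\left[1-\frac t{\sqrt{1+t^2}}\sum_{n=0}^{N_R-1}\binom{2n}{n}\left(\frac1{4(1+t^2)}\right)^n\right].
\end{aligned} \tag{11}
$$

The last step uses the Gaussian moment

$$
\int_0^\infty x^{2n}e^{-\lambda x^2}dx=\frac12\sqrt{\frac\pi\lambda}\,\frac{(2n)!}{n!\,(4\lambda)^n},\qquad\lambda>0,
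$$

which follows from the case $n=0$ by differentiating $n$ times in $\lambda$.

If $k=i$, then $\mathbf b=\mathbf a$, so $q=\sigma_{z_1}^2$, $\sigma_\kappa^2=0$ and $t=\sigma_{z_1}/\sqrt2=\sqrt{\beta_1}$. In part 2 we have $t=\operatorname{sgn}(q_R)\sqrt{\beta_2}$, and in part 3 we have $t=0$. Substituting these values into (11) proves the theorem. ∎

## References

[1] R. Y. Mesleh, H. Haas, S. Sinanovic, C. W. Ahn, and S. Yun, "Spatial modulation," *IEEE Trans. Veh. Technol.*, vol. 57, pp. 2228–2241, 2008.

[2] Y. Ding, V. Fusco, A. Shitvov, Y. Xiao, and H. Li, "Beam index modulation wireless communication with analog beamforming," *IEEE Trans. Veh. Technol.*, vol. 67, pp. 6340–6354, 2018.

[3] S. Gopi, S. Kalyani, and L. Hanzo, "Intelligent reflecting surface assisted beam index-modulation for millimeter wave communication," arXiv:2003.12049, 2020.

[4] T. Eng and L. B. Milstein, "Coherent DS-CDMA performance in Nakagami multipath fading," *IEEE Trans. Commun.*, vol. 43, pp. 1134–1143, 1995.

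[5] G. L. Turin, "The characteristic function of Hermitian quadratic forms in complex normal variables," *Biometrika*, vol. 47, pp. 199–201, 1960.

[6] J. G. Proakis, "On the probability of error for multichannel reception of binary signals," *IEEE Trans. Commun. Technol.*, vol. 16, pp. 68–71, 1968.

[7] U. Fernández-Plazaola, E. Martos-Naya, J. F. Paris, and J. T. Entrambasaguas, "Comments on Proakis' analysis of the characteristic function of complex Gaussian quadratic forms," arXiv:1212.0382, 2012.

[8] R. E. Gaunt, "A note on the distribution of the product of zero mean correlated normal random variables," arXiv:1807.03981, 2018.

[9] R. E. Gaunt, "On the product of correlated normal random variables and the noncentral chi-square difference distribution," arXiv:2408.04101, 2024.

[10] M. J. Gans, "The effect of Gaussian error in maximal ratio combiners," *IEEE Trans. Commun. Technol.*, vol. 19, pp. 492–500, 1971.

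[11] J. Wu, C. Xiao, and N. C. Beaulieu, "Optimal diversity combining based on noisy channel estimation," in *Proc. IEEE Int. Conf. Commun.*, 2004.

[12] Y. Chen and C. Tellambura, "Distribution functions of selection combiner output in equally correlated Rayleigh, Rician, and Nakagami-$m$ fading channels," *IEEE Trans. Commun.*, vol. 52, pp. 1948–1956, 2004.

[13] D. Tse and P. Viswanath, *Fundamentals of Wireless Communication*. Cambridge University Press, 2005.

[14] R. Xu, Z. Zhong, and J.-M. Chen, "Approximation to the capacity of Rician fading MIMO channels," in *Proc. IEEE 69th Veh. Technol. Conf.*, pp. 1–5, 2009.
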